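# Weighted Telescoping Is Unnecessary for DGSAM: Towards Short and Correct Guarantees for Individual Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware methods are widely used to train models that must transfer to unseen domains. Song et al. support one such method, DGSAM, with two theorems: a bound on the worst-case domain risk by individual sharpness, and a guarantee of $\epsilon$-stationarity. However, neither can be proved exactly as printed. The risk bound is false, and the stationarity theorem needs two corrections to its parameter thresholds. We prove the corrected stationarity theorem by one short induction, under the same assumptions and for a larger range of parameters. The key observation is that, until stationarity is reached, the expected loss stays below its initial value, so the expected residual condition reduces to a strong growth condition. This removes the weighted sums, the exponential factor and the horizon-dependent step size of earlier proofs. For the risk bound, we give a counterexample and characterize when a version of it holds for smooth losses and small shifts.

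## 1 Introduction

A model trained on a few source domains is often deployed on data from another. Domain generalization (DG) studies how to prepare for this shift. One popular approach seeks flat regions of the loss through Sharpness-Aware Minimization (SAM) [2]. Song et al. [1] argue that flatness should be measured separately on each domain, and they introduce Decreased-overhead Gradual SAM (DGSAM) for this purpose. Their Theorem 3.2 bounds the worst-case risk by individual sharpness. Their Theorem 4.1, made explicit in Theorem D.8, asserts that DGSAM finds an approximately stationary point.

However, both statements need attention before their proofs can be simplified. First, **the upper bound in Theorem 3.2 of [1] is false**, so it has no proof at full strength (Section 3.1). We prove the other half of that theorem, and a weaker replacement for the false half (Section 3.2). Second, the printed thresholds for stationarity admit step sizes that are too small or too large (Section 4.1). These errors can be corrected without changing the assumptions or the conclusion.

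In this paper, we give a **direct proof of the corrected stationarity theorem**. It improves on earlier arguments in three ways. First, it needs no auxiliary lemma on sequences, only the descent inequality and elementary norm inequalities. Second, its step size does not depend on the number of iterations. Third, it allows a perturbation radius of order $\epsilon$, where [1] requires order $\epsilon^2$.

## 2 Preliminaries and Related Work

### 2.1 Domain Generalization

Let $\mathcal D_1,\dots,\mathcal D_S$ be the source distributions and let $\theta\in\mathbb R^p$. Write
$$
\mathcal L_{\mathcal D}(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x),\qquad \mathcal L_i=\mathcal L_{\mathcal D_i},\qquad \mathcal L_{\rm s}=\frac1S\sum_{i=1}^S\mathcal L_i .
$$
For $\delta>0$, set $\mathcal U_i^\delta=\{\mathcal D:\operatorname{Div}(\mathcal D\|\mathcal D_i)\le\delta\}$. Here $\operatorname{Div}$ is the KL divergence, the total variation $\mathrm{TV}=\sup_A|\mathcal D(A)-\mathcal D_i(A)|$, or the Wasserstein distance $W_1$ on distributions with finite first moment. The average worst-case domain risk of [1], and its excess over the training loss, are
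$$
\mathcal E(\theta;\delta)=\frac1S\sum_{i=1}^S\sup_{\mathcal D\in\mathcal U_i^\delta}\mathcal L_{\mathcal D}(\theta),\qquad \Gamma(\theta;\delta)=\mathcal E(\theta;\delta)-\mathcal L_{\rm s}(\theta).
$$

### 2.2 Sharpness-Aware Minimization

The individual sharpness of domain $i$ is
$$
\mathcal S_i(\theta;\rho)=\max_{\|v\|\le\rho}\mathcal L_i(\theta+v)-\mathcal L_i(\theta).
$$
We write $\overline{\mathcal S}=\frac1S\sum_i\mathcal S_i$. The global sharpness $\mathcal S_{\rm global}$ is defined like $\mathcal S_i$, with $\mathcal L_{\rm s}$ in place of $\mathcal L_i$.

Two lines of work on convergence are relevant. The first treats stochastic gradients whose second moment may grow with the optimality gap. Khaled and Richtárik [3] analyze SGD in this setting by weighted telescoping, which produces a factor exponential in the horizon. The step size is then tuned to keep that factor bounded. Demidovich et al. [4] obtain a bound of the same form for biased SGD, and Oikonomou and Loizou [5] do so for SAM. The proof in [1] adapts [5]. These are the closest stochastic analyses we know.

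The second line regards SAM as a gradient method with a controlled error [6, 7]. In the deterministic case, Adly and Le [7, Theorem 3] use the classical argument that the loss cannot fall by a fixed amount forever. We borrow both this viewpoint and this argument. We also use the descent estimate under strong growth [8], and the device of confining a trajectory to its initial sublevel set by induction, as in [9]. Our contribution is to run that induction on the *expected* gap, which lets the deterministic argument handle the noise model of [3].

## 3 Rethinking the Worst-Case Risk Bound

We first show that the risk bound fails, and then determine what remains of it. Throughout this section we use the hypotheses of [1].

**Assumption 3.1.** There are $M,G>0$ such that $|\ell|\le M$ and $\ell$ is $G$-Lipschitz in $\theta$. If $\operatorname{Div}=W_1$, then $\ell$ is also $L_x$-Lipschitz in $x$, with $L_x>0$.

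For KL, TV and $W_1$ respectively, put
$$
\rho(\delta)=\frac MG\sqrt{\frac\delta2},\qquad \rho(\delta)=\frac MG\,\delta,\qquad \rho(\delta)=\frac{L_x}{G}\,\delta .
$$

### 3.1 Individual Sharpness Pitfalls: Flat but Not Robust

Theorem 3.2 of [1] makes two claims. The first is
$$
\Gamma(\theta;\delta)\le\overline{\mathcal S}(\theta;\rho)\qquad\text{for all }\theta\text{ and all }\rho\ge\rho(\delta).\tag{1}
$$
The second is that $\Gamma>\mathcal S_{\rm global}$ can occur. One example settles both.

**Proposition 3.2.** *For every $S$ and each of the three divergences, there are a problem satisfying Assumption 3.1 and a parameter $\theta$ such that, for all $\delta,\rho>0$,*
$$
\Gamma(\theta;\delta)>0=\overline{\mathcal S}(\theta;\rho)=\mathcal S_{\rm global}(\theta;\rho).
$$

Appendix A.1 contains the proof. Thus the second claim holds, while (1) fails at every radius. The example is essentially the one that [1] uses for the second claim. The error lies in Lemma B.2 of [1], which bounds two quantities above by $\mathcal L_i(\theta)+G\rho$ and then infers an inequality between them.

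### 3.2 Analysis of Small Distribution Shifts

For smooth losses, whether a bound like (1) holds is decided by the average norm of the domain gradients,
$$
\kappa=\frac1S\sum_{i=1}^S\|\nabla\mathcal L_i(\theta)\| .
$$

**Theorem 3.3.** *Let Assumption 3.1 hold, let each $\nabla\mathcal L_i$ be $L$-Lipschitz, and fix $\theta$.*

*(i) If $\kappa>0$ and $\rho(\delta)\le\kappa^2/(4GL)$, then*
$$
\mathcal E(\theta;\delta)\le\mathcal L_{\rm s}(\theta)+\overline{\mathcal S}(\theta;\rho)\qquad\text{for all }\rho\ge\frac{4G}{\kappa}\rho(\delta).
$$

*Suppose further that $\ell(\theta,\cdot)$ has positive variance under some $\mathcal D_i$, and fix any $C>0$.*

*(ii) If $\kappa=0$, then $\Gamma(\theta;\delta)>\overline{\mathcal S}(\theta;C\rho(\delta))$ for all sufficiently small $\delta$.*

*(iii) If $\nabla\mathcal L_{\rm s}(\theta)=0$, then $\Gamma(\theta;\delta)>\mathcal S_{\rm global}(\theta;C\rho(\delta))$ for all sufficiently small $\delta$.*

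The proof is in Appendix A.2. Under the variance condition, individual sharpness at a radius proportional to $\rho(\delta)$ controls small shifts *if and only if* $\kappa>0$. Parts (i) and (iii) recover the separation intended in [1] at stationary points where nonzero domain gradients cancel.

## 4 Methodology

We now turn to convergence. At iteration $t$, DGSAM draws a minibatch $B_i$ from the finite training set of each domain, and an independent uniform permutation $(l_1,\dots,l_S)$. These draws are independent of the past. With $l_{S+1}=l_1$ and $\tilde\theta_0=\theta_t$, it computes
$$
g_j=\nabla\mathcal L_{B_{l_j}}(\tilde\theta_{j-1}),\qquad
\tilde\theta_j=\tilde\theta_{j-1}+\rho\frac{g_j}{\|g_j\|},\qquad
\theta_{t+1}=\theta_t-\gamma\frac{S}{S+1}\sum_{j=1}^{S+1}g_j .
$$
No perturbation is made when $g_j=0$. Let $g(\theta)$ be the gradient on a minibatch from a uniformly chosen domain, so that $\mathbb E\,g(\theta)=\nabla\mathcal L_{\rm s}(\theta)$. We use the hypotheses of [1, Theorem 4.1].

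**Assumption 4.1.** Every minibatch loss has an $L$-Lipschitz gradient, and $\mathcal L^*=\inf\mathcal L_{\rm s}$ is finite. There are $M_1,M_2,M_3\ge0$ such that the expected residual condition holds for all $\theta$:
$$
\mathbb E\|g(\theta)\|^2\le2M_1\bigl(\mathcal L_{\rm s}(\theta)-\mathcal L^*\bigr)+M_2\|\nabla\mathcal L_{\rm s}(\theta)\|^2+M_3.\tag{2}
$$

We write $M_4=\mathcal L_{\rm s}(\theta_0)-\mathcal L^*$. A threshold with zero denominator is read as $+\infty$.

### 4.1 Limitations of the Printed Thresholds

Theorem D.8 of [1] asserts $\min_{t<T}\mathbb E\|\nabla\mathcal L_{\rm s}(\theta_t)\|\le\epsilon$ whenever
$$
\begin{aligned}
\rho\le\overline\rho&=\frac1{SL}\min\Bigl\{1,\frac{\epsilon^2}{12},\frac{\epsilon}{2\sqrt{6L}}\Bigr\},\\
\gamma\le\overline\gamma&=\min\Bigl\{1,\frac1{S\sqrt{2M_1LT}},\frac1{4M_2L},\frac{\epsilon^2}{12M_3SL}\Bigr\},\\
T\ge T_{\min}&=\frac{12M_4}{\epsilon^2S}\max\Bigl\{1,\frac{24M_1M_4SL}{\epsilon^2},4M_2L,12M_3SL\Bigr\}.
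\end{aligned}
$$
Two conditions are missing:
$$
T\ge\frac{12M_4}{S\gamma\epsilon^2},\qquad \gamma\le\frac1{4M_2SL}.\tag{3}
$$
The proof in [1] explicitly requires the first, but the printed thresholds do not imply it. The second restores a factor $S$ lost when that proof applies (2). Appendix B.3 shows that the statement is false if either condition is omitted.

### 4.2 Stationarity by Direct Descent

The following theorem contains the corrected statement.

**Theorem 4.2 ($\epsilon$-approximate stationarity).** *Let Assumption 4.1 hold, let $\epsilon>0$, and put*
$$
K=M_2+\frac{2M_1M_4+M_3}{\epsilon^2}.
$$
*If $T$ is a positive integer and*
$$
0\le\rho\le\frac{\epsilon}{2SL},\qquad 0<\gamma\le\frac1{2SLK},\qquad T\ge\frac{4M_4}{S\gamma\epsilon^2},
$$
*then the DGSAM iterates satisfy*
$$
\min_{0\le t<T}\mathbb E\|\nabla\mathcal L_{\rm s}(\theta_t)\|^2\le\epsilon^2 .
$$

**Corollary 4.3 (Theorem 4.1 of [1], corrected).** *Let Assumption 4.1 hold. If $0\le\rho\le\overline\rho$, $0<\gamma\le\overline\gamma$ and (3) holds, then $\min_{0\le t<T}\mathbb E\|\nabla\mathcal L_{\rm s}(\theta_t)\|\le\epsilon$.*

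Both are proved in Appendix B. At the largest permitted step size, the condition on $T$ becomes
$$
T\ge8LM_4\Bigl(\frac{M_2}{\epsilon^2}+\frac{2M_1M_4+M_3}{\epsilon^4}\Bigr),
$$
which has the same order as the bound for SGD in [3].

### 4.3 How the Induction Replaces Weighted Telescoping

Let $\Delta_t$ be the expected optimality gap and $a_t^2$ the expected squared gradient norm. The approach of [1, 3, 4, 5] rests on a recursion valid at all times, of the form
$$
\Delta_{t+1}\le(1+c_1\gamma^2)\Delta_t-c_2\gamma a_t^2+c_3 .
$$
Since the coefficient of $\Delta_t$ exceeds one, this does not telescope directly. One introduces geometric weights, bounds $(1+c_1\gamma^2)^T$ by tying $\gamma$ to $T$, and then balances the remaining error terms.

The theorem, however, only concerns the times before $a_t$ first falls to $\epsilon$. During that period, $\Delta_t\le M_4$ implies that the right side of (2) has expectation at most $Ka_t^2$. The next step therefore decreases $\Delta_t$, which preserves the bound $\Delta_t\le M_4$. There is no recursion left to solve. The sequential perturbations enter only through one pathwise estimate, which replaces the two moment lemmas of [1].

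## 5 Discussion and Future Directions

This paper reexamined the two guarantees behind individual sharpness-aware minimization. Once its thresholds are corrected, the stationarity guarantee follows from a single induction. The argument uses only the lengths of the perturbations, so it applies equally to other choices of direction.

The risk bound survives only in a weaker form. Theorem 3.3(i) needs smoothness, a small shift and a radius depending on $\theta$. Its proof also shows that it never improves on the sharpness-free estimate $\Gamma\le2G\rho(\delta)$. Our results do not dispute the empirical gains reported in [1]. Explaining them through worst-case risk remains open, and Proposition 3.2 shows that it will take more than Assumption 3.1.

# Appendix

We use the standard fact that a function $f$ with an $L$-Lipschitz gradient satisfies
$$
\bigl|f(\theta+v)-f(\theta)-\langle\nabla f(\theta),v\rangle\bigr|\le\tfrac L2\|v\|^2.\tag{4}
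$$

## A Proofs of Section 3

### A.1 Proof of Proposition 3.2

Let every $\mathcal D_i$ be uniform on $\{-1,1\}\subset\mathbb R$, and let $\ell(\theta,x)=x\sin\theta$. Assumption 3.1 holds with $M=G=L_x=1$. Every $\mathcal L_i$ vanishes identically, so every sharpness is zero.

For each divergence and each $\delta>0$, the set $\mathcal U_i^\delta$ contains a distribution on $\{-1,1\}$ giving the point $1$ mass slightly above $1/2$. Its risk at $\theta=\pi/2$ is positive. Hence $\Gamma(\pi/2;\delta)>0$. ∎

### A.2 Proof of Theorem 3.3

We first show that the excess risk has order $\rho(\delta)$. The upper bound below is the valid step of [1, Lemma B.2], with a factor $2$ to allow for signed losses. The lower bound uses a linear reweighting familiar from distributionally robust optimization [10].

**Lemma A.1.** *Under Assumption 3.1, $\Gamma(\theta;\delta)\le2G\rho(\delta)$. If $\ell(\theta,\cdot)$ has positive variance under some $\mathcal D_i$, there is $c>0$ such that $\Gamma(\theta;\delta)\ge c\rho(\delta)$ for all sufficiently small $\delta$.*

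*Proof.* We have $\mathcal L_{\mathcal D}-\mathcal L_i\le2M\,\mathrm{TV}(\mathcal D,\mathcal D_i)$. This gives the upper bound for TV, and for KL by Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $W_1$, integrating the Lipschitz bound against couplings gives $\mathcal L_{\mathcal D}-\mathcal L_i\le L_xW_1(\mathcal D,\mathcal D_i)$.

For the lower bound, take expectations under $\mathcal D_i$ and put $h=\ell(\theta,\cdot)-\mathcal L_i(\theta)$. Then $\mathbb Eh=0$, $|h|\le2M$ and $\sigma^2:=\mathbb Eh^2>0$. For $0<s\le1/(2M)$, the measure $\mathcal D^s=(1+sh)\mathcal D_i$ is a probability distribution with risk $\mathcal L_i(\theta)+s\sigma^2$. Its divergence from $\mathcal D_i$ satisfies
$$
\mathrm{KL}\le\mathbb E[(1+sh)sh]=s^2\sigma^2,\qquad
\mathrm{TV}=\tfrac s2\,\mathbb E|h|\le Ms,\qquad
W_1\le2Ms\,\mathbb E\operatorname{dist}(x,x_0).
$$
The first bound uses $\log(1+y)\le y$. The last follows by leaving the common mass in place and routing the rest through a fixed point $x_0$.

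In each case there is therefore a constant $c'>0$ such that $s=c'\rho(\delta)$ gives $\mathcal D^s\in\mathcal U_i^\delta$ for all small $\delta$. The other domains contribute nonnegative amounts to $\Gamma$, so $\Gamma\ge c'\sigma^2\rho(\delta)/S$. ∎

*Proof of Theorem 3.3.* Applying (4) and maximizing over $\|v\|\le r$ gives
$$
\bigl|\overline{\mathcal S}(\theta;r)-\kappa r\bigr|\le\tfrac L2r^2,\qquad
\mathcal S_{\rm global}(\theta;r)\le r\|\nabla\mathcal L_{\rm s}(\theta)\|+\tfrac L2r^2.\tag{5}
$$
For (i), let $r=4G\rho(\delta)/\kappa$, so that $r\le\kappa/L$. Sharpness is nondecreasing in the radius. Hence for $\rho\ge r$, (5) and Lemma A.1 give
$$
\overline{\mathcal S}(\theta;\rho)\ge\kappa r-\tfrac L2r^2\ge\tfrac12\kappa r=2G\rho(\delta)\ge\Gamma(\theta;\delta).
$$
In (ii) and (iii), the relevant sharpness is at most $\frac L2C^2\rho(\delta)^2$ by (5). Since $\rho(\delta)\to0$, this is less than $c\rho(\delta)\le\Gamma(\theta;\delta)$ for all small $\delta$. ∎

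Parts (i) and (iii) can apply at the same point. Take the loss of Appendix A.1, two domains on $\{-1,1\}$ with means $\pm1/2$, and $\theta=\pi/4$. Then $\mathcal L_{\rm s}\equiv0$, while $\kappa$ and both variances are positive.

## B Convergence Analysis

### B.1 Proof of Theorem 4.2

Write $f=\mathcal L_{\rm s}$ and $\eta=S\gamma$, so that $L\eta K\le1/2$. As an average of minibatch gradients, $\nabla f$ is $L$-Lipschitz. For a random vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and set
$$
\Delta_t=\mathbb Ef(\theta_t)-\mathcal L^*\ge0,\qquad a_t=\|\nabla f(\theta_t)\|_{L^2}.
$$

The update is $\theta_{t+1}=\theta_t-\eta d_t$. We compare $d_t$ with its unperturbed version $u_t$:
$$
d_t=\frac1{S+1}\sum_{j=1}^{S+1}\nabla\mathcal L_{B_{l_j}}(\tilde\theta_{j-1}),\qquad
u_t=\frac1{S+1}\sum_{j=1}^{S+1}\nabla\mathcal L_{B_{l_j}}(\theta_t).
$$
Since $\|\tilde\theta_{j-1}-\theta_t\|\le(j-1)\rho$, smoothness gives
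$$
\|d_t-u_t\|\le SL\rho/2\le\epsilon/4.\tag{6}
$$
Given $\theta_t$, each summand of $u_t$ is distributed as $g(\theta_t)$. Hence $\mathbb E[u_t\mid\theta_t]=\nabla f(\theta_t)$. Convexity of the squared norm and (2) then give
$$
a_t^2\le\|u_t\|_{L^2}^2\le2M_1\Delta_t+M_2a_t^2+M_3.\tag{7}
$$
No independence between the summands is needed.

Suppose that $a_t>\epsilon$ for every $t<T$, and consider any $t<T$ with $\Delta_t\le M_4$. By (7), $\|u_t\|_{L^2}^2\le Ka_t^2$. By (6) and (7), $\|d_t-u_t\|_{L^2}\le a_t/4\le\|u_t\|_{L^2}/4$. The Cauchy–Schwarz and triangle inequalities yield
$$
\mathbb E\langle\nabla f(\theta_t),d_t\rangle\ge\tfrac34a_t^2,\qquad
\|d_t\|_{L^2}^2\le\tfrac{25}{16}\|u_t\|_{L^2}^2\le2Ka_t^2 .
$$
Therefore, by (4),
$$
\Delta_{t+1}\le\Delta_t-\tfrac34\eta a_t^2+L\eta^2Ka_t^2\le\Delta_t-\tfrac14\eta a_t^2<\Delta_t-\tfrac14\eta\epsilon^2 .
$$
In particular, $\Delta_{t+1}\le M_4$. Since $\Delta_0=M_4$, induction gives this decrease at every $t<T$. Thus $\Delta_T<M_4-T\eta\epsilon^2/4\le0$, a contradiction. ∎

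### B.2 Proof of Corollary 4.3

We check the hypotheses of Theorem 4.2. The condition on $T$ follows from (3). The minimum of two positive numbers is at most their geometric mean, so
$$
SL\rho\le\min\{1,\epsilon^2/12\}\le\epsilon/\sqrt{12}<\epsilon/2 .
$$
With $\eta=S\gamma$, condition (3) gives $L\eta M_2\le1/4$ and $M_4/\epsilon^2\le\eta T/12$. The bound $\gamma\le\overline\gamma$ gives $2M_1L\eta^2T\le1$ and $L\eta M_3\le\epsilon^2/12$. Hence
$$
L\eta K\le\frac14+\frac{2M_1L\eta^2T}{12}+\frac1{12}\le\frac5{12}<\frac12 .
$$
Theorem 4.2 applies, and $\mathbb E\|X\|\le\|X\|_{L^2}$ gives the conclusion. ∎

### B.3 Counterexamples to the Printed Thresholds

Let every minibatch loss be $\theta^2/2$ on $\mathbb R$, with $\theta_0=1$ and $\epsilon<1$. Assumption 4.1 holds with $L=M_2=1$, $M_1=0$ and any $M_3\ge0$, and we have $M_4=1/2$. For $\theta_t\ne0$, DGSAM reads
$$
\theta_{t+1}=\theta_t-S\gamma\Bigl(\theta_t+\frac{S\rho}{2}\operatorname{sign}\theta_t\Bigr).
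$$

**Without the first condition in (3).** Fix $T\ge T_{\min}$ and $\rho\le\overline\rho$, and let $\gamma\to0$. Then $\min_{t<T}|\theta_t|\to1>\epsilon$.

Requiring $\gamma=\overline\gamma$ does not help. Take $S=M_3=1$ and $\rho=0$, so that $\overline\gamma=\epsilon^2/12$ and $T_{\min}=72/\epsilon^2$. For $T=\lceil T_{\min}\rceil$,
$$
\min_{t<T}|\theta_t|\ge(1-\epsilon^2/12)^{72/\epsilon^2}\longrightarrow e^{-6}\qquad(\epsilon\to0).
$$
The conclusion therefore fails for small $\epsilon$. By continuity it also fails for sufficiently small positive $\rho$.

**Without the second condition in (3).** Take $S=8$, $M_3=0$ and $\gamma=\overline\gamma=1/4$. Then $|\theta_{t+1}|=|\theta_t|+8\rho$. The gradient norm is at least $1$ at every iteration, whatever $T$ and $\rho$ are.
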